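# How Many Examples Evolution Needs to Follow a Drifting Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanade, Valiant and Vaughan showed that linear separators can be evolved to accuracy $1-\epsilon$ over spherically symmetric distributions while the target drifts at a rate of order $\epsilon/n$. Their algorithm compares $2n-1$ variants on $\tilde O(n^2/\epsilon^2)$ examples in each generation. We determine how far this can be improved. With $p$ variants and $s$ examples per generation, the largest drift rate that an evolution algorithm can resist is
$$\Theta\!\left(\frac{\epsilon\ln p}{n}\cdot\min\Big\{1,\frac{\epsilon s}{n}\Big\}\right),$$
under mild conditions on the parameters. The rate can therefore be raised by a factor of order $\ln p$ and no more, and the sample size needed for the best rate is $\Theta(n/\epsilon)$. While the target moves a distance $\epsilon$, evolution must consume $\Omega(n^2/(\epsilon\ln p))$ examples, whereas an unrestricted learner needs $\tilde O(n/\epsilon)$.

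The lower bound holds for every representation class and every selection rule. It follows from a communication bound for learning noiseless halfspaces when each message may depend on a large batch of examples. The matching algorithm uses Valiant's original selection rule.

## 1 Overview

In Valiant's model of evolution [19], a hypothesis improves through rounds of mutation and selection. Kanade, Valiant and Vaughan [14] asked whether such a process can follow a target that changes gradually, and proved that every evolvable class resists some inverse polynomial rate of drift. They proposed comparing algorithms by four quantities: the number of generations, the population size, the sample size and the drift rate. For homogeneous linear separators they gave an algorithm with explicit bounds on all four. They did not prove lower bounds, so it remained unclear which of these costs belong to evolution and which belong to the algorithm.

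In this paper we find the tradeoff among population size, sample size and drift rate for linear separators, up to constant factors. It has two regimes.

When $s\ge n/\epsilon$, the bottleneck is selection. Choosing one of $p$ variants transmits $\log p$ bits, and a target that has moved a distance of order $\epsilon$ takes about $n$ bits to locate again. Counting arguments of this kind are familiar in comparison-based optimization (Teytaud and Gelly [18]).

Our main result concerns the regime $s<n/\epsilon$. Here a sample still contains about $\epsilon s$ bits of new information about the target, which is far more than selection can transmit. Counting suggests that the sample size should not matter. We show that it does: the drift rate falls by a factor of $\epsilon s/n$, whatever representations and selection rule are used.

Losses of this form are known for estimating a Gaussian mean and other smooth models under communication constraints [1, 5, 8]. Those results rely on bounded Fisher information or on well-behaved likelihood ratios. Noiseless halfspaces have neither, since one example can rule out an arbitrarily close competitor. We handle the examples near the decision boundary by moving them into a random hyperplane, and show that a short message cannot detect the move. This step builds on the theorem of Klartag and Regev [15] that a random equator samples a large subset of the sphere accurately. We need a version for up to $n/2$ points at once, with the sharp dependence on their number.

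The matching algorithm tests a large mutation and then passes on a small one. This principle comes from the study of noisy evolution strategies, where it is due to Rechenberg and was analyzed by Beyer [6]. That literature also contains logarithmic gains from the number of offspring [7], and analyses of particular strategies following a moving optimum [3].

For comparison, a learner that may keep its examples can track a drifting separator using $\tilde O(n/\epsilon)$ examples for each distance $\epsilon$ traveled (Helmbold and Long [12]), and can do so in polynomial time (Hanneke, Kanade and Yang [11]). For populations of polynomial size, Darwinian feedback thus costs a factor of $n$ in examples, up to logarithms.

The lower bound is in Section 3. The algorithm is in Section 4, which does not depend on Section 3. Proofs not given in the text are in the appendix.

## 2 The Model and the Main Result

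### 2.1 Basic Definitions

Let $\mathcal D$ be a spherically symmetric distribution on $\mathbb R^n\setminus\{0\}$. A *target* is a function $x\mapsto\operatorname{sign}(f\cdot x)$, which we identify with the unit vector $f$. A *representation* is a possibly randomized function $r$ with values in $\{-1,1\}$. Its error is $\mathtt{err}(f,r)=\Pr_{x\sim\mathcal D}[f(x)\ne r(x)]$, and its performance is $\mathtt{Perf}_f(r)=1-2\,\mathtt{err}(f,r)$. The error between two targets is the angle between them divided by $\pi$. A sequence of targets is *$\Delta$-drifting* if $\mathtt{err}(f_i,f_{i+1})\le\Delta$ for all $i$.

We write $d=n-1$. The letters $c$ and $C$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. Throughout, $n$ exceeds a sufficiently large absolute constant, $\epsilon\le 1/1000$, and $p\ge2$. As in [14], we treat real numbers as exact.

### 2.2 Variation and Selection

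We use the model of [19] as formulated in [14]. In each generation, the current representation $r$ produces a possibly random neighborhood $\mathtt{Neigh}(r)$ that contains $r$. Its members have weights $\mu(r,\cdot)$. A fresh sample is drawn from $\mathcal D$ and labeled by the current target, and every neighbor's empirical performance is computed on this one sample.

A neighbor is *beneficial* if its empirical performance exceeds that of $r$ by at least a tolerance $t(r)$. It is *neutral* if the two differ by less than $t(r)$. The survivor is drawn, with probability proportional to $\mu$, from the beneficial neighbors if there are any, and from the neutral ones otherwise. We write $r_{i+1}$ for the survivor obtained from $r_i$ under target $f_i$.

### 2.3 The Optimal Drift Rate

**Definition 1** *An algorithm* resists drift $\Delta$ *if there is a number $g$ such that, for every starting representation, every $\Delta$-drifting sequence and every $\ell\ge g$, we have $\mathtt{Perf}_{f_\ell}(r_\ell)\ge1-\epsilon$ with probability at least $1-\epsilon$. Let $\Delta^*(n,\epsilon,p,s)$ be the supremum of the rates resisted by algorithms whose neighborhoods have at most $p$ members and whose samples have at most $s$ examples.*

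The drifting sequence is fixed in advance and cannot react to the algorithm.

**Theorem 2** *Let $\Lambda=\ln(np/\epsilon)$. If $\Lambda\le n^{1/20}$ and $s\ge\Lambda^4/\epsilon$, then*
$$\Delta^*(n,\epsilon,p,s)=\Theta\!\left(\frac{\epsilon\ln p}{n}\cdot\min\Big\{1,\frac{\epsilon s}{n}\Big\}\right),$$
*where the implied constants are absolute.*

The two halves of this theorem are Corollary 4 and Theorem 9. For the population size $p=2n-1$ of [14, Theorem 15], the best rate is $\Theta(\epsilon\ln n/n)$. The rate $\epsilon/(8\pi^3n)$ proved there requires, and is achieved with, $\Theta(n/(\epsilon\ln n))$ examples per generation.

## 3 Limits on Resistance to Drift

### 3.1 From Evolution to Communication

Write a point of $\mathbb R^n$ as $(x_0,x)$ with $x\in\mathbb R^d$. For $w\in\mathbb R^d$, let
$$h_w(x_0,x)=\operatorname{sign}(x_0-w\cdot x).$$
When $|w|,|w'|\le1$, the angle between $h_w$ and $h_{w'}$ lies between $|w-w'|/2$ and $|w-w'|$. Put $\theta=200\epsilon$, and let $w$ be uniform on the sphere of radius $\theta$.

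Fix numbers $\lambda_1,\dots,\lambda_T\in[0,1]$. In round $i$, a *protocol* receives $s$ fresh examples labeled by $h_{\lambda_iw}$. It announces a message $M_i\in\{1,\dots,p\}$, which may be any randomized function of these examples, the earlier messages and some public coins. Its final hypothesis is a function of the messages and the public coins.

**Theorem 3** *Suppose that $\ln p\le\min\{n^{1/20},\epsilon s\}$. If the final hypothesis of a protocol has error at most $\epsilon/2$ with respect to $h_w$ with probability at least $0.99$, then*
$$T\gtrsim\frac{n}{\ln p}\cdot\max\Big\{1,\frac n{\epsilon s}\Big\}.$$

An evolution algorithm is such a protocol. The coins that generate its neighborhoods are public, and each message is the index of the survivor. Taking every $\lambda_i=1$ shows that Theorem 3 bounds the number of generations needed even for a fixed target. For moving targets we obtain the following.

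**Corollary 4** *Under the conditions of Theorem 3, $\Delta^*(n,\epsilon,p,s)\lesssim(\epsilon\ln p/n)\min\{1,\epsilon s/n\}$.*

**Proof:** Suppose an algorithm resists drift $\Delta$ from generation $g$ onward, and let $T=\lceil\theta/\Delta\rceil$. Keep the target at $h_0$ through generation $g$. Set $f_{g+i}=h_{(i/T)w}$ for $0\le i\le T$, and keep the target fixed afterward. This sequence is $\Delta$-drifting for every $w$.

The representation $r_g$ is independent of $w$, so it can be included among the public coins. The next $T$ generations then form a protocol with output $r_{g+T}$, and Theorem 3 applies. Its lower bound exceeds $2$, so $\theta/\Delta\ge T/2$, which gives the claim. ∎

The argument does not use the form of the selection rule. If each neighbor is tested on its own sample, it applies with $s$ equal to the total number of examples drawn in a generation. By a linear change of variables, it also applies to every nondegenerate centered Gaussian distribution, including the product normal distributions of [14, Section 6.2].

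### 3.2 Overview of the Argument

We may assume that $\mathcal D$ is the standard Gaussian, since a protocol can resample the lengths of its examples. For a unit vector $u\in\mathbb R^d$, let
$$w_u=w-(u\cdot w)u.$$
A successful protocol predicts the sign of $u\cdot w$ for most $u$. We show that if $T$ is small, its transcript can be simulated from $u$ and $w_u$ alone, and these carry no information about that sign.

The simulator treats two kinds of examples differently. Those near the decision boundary are generated inside $u^\perp$, where $h_w$ and $h_{w_u}$ agree. The others are generated with $w_u$ in place of $w$. We make the split smooth, so that the second kind forms a regular statistical model.

We measure the simulation error by the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric. Its square is jointly convex, is subadditive over products, and does not increase under randomized maps. Also $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\chi^2$.

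A *summary* is a randomized map $M$ with at most $p$ values, and $M(P)$ is its distribution when the input has distribution $P$. For the rest of Section 3 we assume the conditions of Theorem 3 and write $q=2+\ln p$. Then $q^{18}\le n/3$ and $q\le\theta s$.

### 3.3 Hiding One Direction

Let $\Phi$ be the standard normal distribution function, and replace $x_0$ by $U=\Phi(x_0)$. A labeled example $(U,x,y)$ for $h_w$ can be generated by drawing $x\sim N(0,I_d)$ and an independent uniform *offset* $B\in\mathbb R/\mathbb Z$, and setting
$$U=\Phi(w\cdot x)+B\bmod1,\qquad y=\operatorname{sign}(U-\Phi(w\cdot x)).\tag{1}$$
Write $\|b\|$ for the distance from a real number $b$ to the nearest integer, and define
$$\zeta(b)=\sin\Big(\frac{\pi\min\{\|b\|,\theta\}}{2\theta}\Big).$$
Declare the example *far* with probability $\zeta(B)^4$, and *near* otherwise. This decision is independent of $x$. The probability $\nu$ of being near does not depend on $w$ and is at most $2\theta\le 2/5$. Let $\mathcal F_w$ be the distribution of $(U,x,y)$ given that the example is far.

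The first lemma will be applied to the near examples. Its proof uses spherical harmonics and hypercontractivity, as Klartag and Regev [15] did for a single point.

**Lemma 5** *Let $X$ be an $m\times d$ standard Gaussian matrix with $m\le d/2$, and let $u$ be a uniform unit vector in $\ker X$. Let $\mathcal G$ be the distribution of $X$, and $\mathcal G_u$ its distribution given $u$. For every summary $M$,*
$$\mathrm E_u\,H^2\big(M(\mathcal G),M(\mathcal G_u)\big)\lesssim\frac{mq+q^2}{d^2}.$$

Under $\mathcal G_u$ the rows of $X$ lie in $u^\perp$, but their Gram matrix has the same distribution as under $\mathcal G$. This matters for large batches. Simply projecting the rows onto $u^\perp$ would disturb all of their inner products, and a summary could detect that.

The second lemma concerns the far examples.

**Lemma 6** *Suppose that $\theta s\le d$ and $k\le s$.*

*(a) For all $w,w'$, we have $H^2(\mathcal F_w^{\otimes k},\mathcal F_{w'}^{\otimes k})\lesssim s|w-w'|^2/\theta$.*

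*(b) Let $W$ be a subspace orthogonal to $w$ of dimension at least $n/3$, let $e$ be a uniform unit vector in $W$, and let $|\eta|\le d^{-1/2}$. For every summary $M$,*
$$\mathrm E_e\,H^2\big(M(\mathcal F_w^{\otimes k}),M(\mathcal F_{w+\theta\eta e}^{\otimes k})\big)\lesssim\frac{\theta sq}{d^2}.$$

Together they let us simulate one round. Let $P_w$ be the distribution of $s$ examples labeled by $h_w$.

**Lemma 7** *Suppose that $\theta s\le d/22$. There are distributions $Q_{w,u}$ on labeled samples, depending only on $u$ and $w_u$, with the following property. For every $|w|\le\theta$, every summary $M$, and a uniform unit vector $u$,*
$$\mathrm E_u\Big[\mathbb I\big(|u\cdot w|\le\theta/\sqrt d\big)\,H^2\big(M(P_w),M(Q_{w,u})\big)\Big]\lesssim\frac{\theta sq}{d^2}.$$

**Proof:** To sample from $Q_{w,u}$, first choose which examples are near, and their offsets, as under $P_w$. Let $m$ be the number of near examples.

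If $m>d/2$, return a sample from $P_{w_u}$. This happens with probability at most $(4\mathrm e\theta s/d)^{d/2}\le2^{-d/2}$, which contributes $O(d^{-2})$ to the bound.

Otherwise, draw the $x$-parts of the near examples as the rows of $X\sim\mathcal G_u$, and complete them by (1) with $w_u$ in place of $w$. Draw the far examples independently from $\mathcal F_{w_u}$. Since $Xu=0$, the near examples would be unchanged if we completed them using $w$.

Let $Q'_{w,u}$ be the same distribution, but with far examples drawn from $\mathcal F_w$. By convexity, we may condition on the set of near indices. Then $P_w$ and $Q'_{w,u}$ are the images of $\mathcal G$ and $\mathcal G_u$ under one randomized map that does not involve $u$. Since $\mathrm E\,m\le2\theta s$ and $q\le\theta s$, Lemma 5 bounds the cost of passing from $P_w$ to $Q'_{w,u}$ by $O(\theta sq/d^2)$.

To pass from $Q'_{w,u}$ to $Q_{w,u}$, condition also on the near examples. The summary is now a fixed randomized function of the far examples, and $u$ is uniform on the unit sphere of $V=\ker X$. Choose a unit vector $e_0\in V$ such that $W=V\cap e_0^\perp$ is orthogonal to $w$. Write $u=\rho e_0+\sqrt{1-\rho^2}\,e$, where $e$ is uniform on the unit sphere of $W$ and independent of $\rho$. The number $u\cdot w=\rho(e_0\cdot w)$ is determined by $\rho$, and
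$$w_u=w-(u\cdot w)\sqrt{1-\rho^2}\,e-(u\cdot w)\rho\,e_0.$$
Fix $\rho$ with $|u\cdot w|\le\theta/\sqrt d$. By Lemma 6(b), the first displacement costs $O(\theta sq/d^2)$ on average over $e$. The second has length at most $\theta\rho^2$, so by Lemma 6(a) it costs $O(\theta s\rho^4)$. Since $\mathrm E\rho^4\lesssim d^{-2}$, the triangle inequality for $H$ completes the proof. ∎

### 3.4 Combining the Rounds

We use a weak chain rule for Hellinger distance. Stronger forms are known (see Jayram [13]), and a short proof of this one is in the appendix.

**Lemma 8** *Let $P$ and $Q$ be distributions on transcripts with the same public coins. Let $P_i$ and $Q_i$ be the distributions of the $i$th message given the past. Then*
$$\mathrm{TV}(P,Q)\le4\Big(\mathrm E_P\sum_iH^2(P_i,Q_i)\Big)^{1/4}.$$

**Proof of Theorem 3:** Let $\hat w$ be a vector of length $\theta$ for which $h_{\hat w}$ is closest to the final hypothesis. If the protocol succeeds, then $\mathtt{err}(h_w,h_{\hat w})\le\epsilon$. Hence $|w-\hat w|\le2\pi\epsilon$, and the angle between $w$ and $\hat w$ is less than $0.05$.

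For fixed public coins, $\hat w$ takes at most $p^T$ values. A cap of angular radius $0.05$ has measure at most $2^{-d}$. Therefore $p^T2^{-d}\ge0.99$, and $T\gtrsim n/\ln p$. This proves the theorem when $\theta s>d/22$.

Now suppose that $\theta s\le d/22$. Draw a uniform unit vector $u$ independently of everything else. Let $A$ be the event that $|u\cdot w|\le\theta/\sqrt d$. For large $d$ it has probability at least $1/2$. Let $E$ be the event that $u\cdot\hat w$ and $u\cdot w$ have different signs. In the real execution,
$$\Pr[E]\le0.01+0.05/\pi<0.03.$$

In a simulated execution, draw the sample for round $i$ from $Q_{\lambda_iw,u}$. The distribution of the transcript then depends only on $(u,w_u)$. This pair also determines $A$, because $(u\cdot w)^2=\theta^2-|w_u|^2$. Given the pair, the sign of $u\cdot w$ is uniform, by reflection in $u^\perp$. In the simulated execution we therefore have $\Pr[A\cap E]=\Pr[A]/2\ge1/4$.

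Let $P$ and $Q$ be the real and simulated transcript distributions given $(w,u)$. We have shown that $\mathrm E[\mathbb I(A)\,\mathrm{TV}(P,Q)]\ge0.22$.

In the real execution, $u$ is independent of $w$ and of the past. We can thus apply Lemma 7 in each round, to $\lambda_iw$ and to the summary determined by the past. The event $A$ implies the event in that lemma. Lemma 8 and Jensen's inequality give
$$0.22\le4\big(CT\theta sq/d^2\big)^{1/4}.$$
Since $q\lesssim\ln p$, it follows that $T\gtrsim n^2/(\epsilon s\ln p)$. ∎

## 4 Evolving Hyperplanes at the Optimal Rate

The algorithm of [14] tests the same small rotations that it may adopt, and their effects are hard to measure. We separate the test from the step.

### 4.1 An Algorithm Based on Trial Mutations

Assume the conditions of Theorem 2, and set
$$\beta=\frac\epsilon{10},\qquad s_0=\min\{s,\lfloor n/\epsilon\rfloor\},\qquad\bar m=\beta s_0,\qquad\alpha=\frac{\sqrt{\bar m\ln p}}n,\qquad\delta=\frac{c_1\beta\alpha}2.$$
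Then $\Lambda^4/10\le\bar m\le n/10$. The constant $c_1$, and the constant $c_0$ below, come from Lemma 10.

For a unit vector $r$, its *band* is the set of $x$ with $|r\cdot x|\le\tau_0|x-(r\cdot x)r|$, where $\tau_0$ is chosen to give the band probability $\beta$. There are two kinds of representation, and both predict $\operatorname{sign}(r\cdot x)$ outside the band. Inside it, the *resting* representation $[r]$ tosses a fair coin. The *trial* representation $[r,u]$, where $u$ is a unit vector orthogonal to $r$, predicts $\operatorname{sign}(u\cdot x)$.

The mutations are as follows.

- The neighborhood of $[r]$ consists of $[r]$ and $p-1$ trial representations $[r,u_j]$, with the $u_j$ independent and uniform. The parent has weight $1-n^{-2}$, and the others share the remaining weight equally. The tolerance is $c_0\sqrt{\bar m\ln p}/s_0$.
- The neighborhood of $[r,u]$ consists of $[r,u]$ and $[r\cos\delta+u\sin\delta]$, with equal weights. The tolerance is $\epsilon$.

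**Theorem 9** *Under the conditions of Theorem 2, this algorithm evolves homogeneous linear separators over every spherically symmetric distribution with*

- *neighborhoods of size at most $p$,*
- *sample size $s_0\le\min\{s,n/\epsilon\}$,*
- *resistance to drift $\Delta=\Theta\big((\epsilon\ln p/n)\min\{1,\epsilon s/n\}\big)$, and*
- *generation bound $g=O(1/\Delta)$.*

As in [14, Section 7], the representation class depends on $\epsilon$. Appendix A.7 removes this dependence without changing $p$, $s_0$ or $\Delta$.

### 4.2 Progress in One Generation

The main step is to show that selection favors trial directions that point toward the target. Write the target as $f=r\cos\Theta+v\sin\Theta$, where $\Theta\in[0,\pi]$ and $v$ is a unit vector orthogonal to $r$.

**Lemma 10** *There are absolute constants $c_0,c_1\in(0,1)$ and $K\ge1$ with the following property. Let $a_0=K\sqrt{\Lambda/n}$, and run one generation from $[r]$. Let $J$ be the event that the survivor is a trial representation $[r,u]$. Put $a^*=u\cdot v$ if $J$ occurs and $|u\cdot v|\le a_0$, and put $a^*=0$ otherwise. Then:*

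*(a) Each $u_j$ satisfies $|u_j\cdot v|\le a_0$, except with probability $\mathrm e^{-20\Lambda}$.*

*(b) $\Pr[J]\ge c_1$ and $\mathrm E\,a^*\ge-C\alpha/\sqrt\Lambda$.*

*(c) If $\beta\le\Theta\le\pi-\beta$, then $\mathrm E\,a^*\ge c_1\alpha$.*

For a single mutant, the bias toward $v$ follows from an integration by parts. The mutants are correlated because they share a sample, and we control this with a second moment bound. Theorem 9 then follows from a martingale argument, since a rotation by $\delta$ gains about $\alpha\delta$ from the bias and loses at most $\delta^2/\beta$ to curvature.

The representations used here differ from linear separators on a set of probability at most $\epsilon/10$. We do not know whether the same tradeoff can be achieved when a representation must be a single unit vector, as in [14].

## References

[1] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

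[2] G. E. Andrews, R. Askey, and R. Roy. *Special Functions*. Cambridge University Press, 1999.

[3] D. V. Arnold and H.-G. Beyer. Random dynamics optimum tracking with evolution strategies. In *PPSN VII*, 2002.

[4] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

[5] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

[6] H.-G. Beyer. Mutate large, but inherit small! In *PPSN V*, 1998.

[7] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[9] V. Feldman. Evolvability from learning algorithms. In *STOC*, 2008.

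[10] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

[11] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In *ALT*, 2015.

[12] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14, 1994.

[13] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

[14] V. Kanade, L. G. Valiant, and J. Wortman Vaughan. Evolution with drifting targets. In *COLT*, 2010.

[15] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011. arXiv:1009.3640.

[16] C. Müller. *Spherical Harmonics*. Springer, 1966.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN IX*, 2006.

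[19] L. G. Valiant. Evolvability. *Journal of the ACM*, 56(1), 2009.

## A Additional Proofs

### A.1 What a Summary Reveals About a Rotation

We use standard facts about spherical harmonics [16]. Let $\mathcal H_k$ be the space of harmonics of degree $k$ on $S^{N-1}$, with the $L^2$ norm of the uniform probability measure. The group $SO(N)$ acts irreducibly on it. Its dimension $D_k$ is nondecreasing in $k$. Since multilinear monomials are harmonic, $D_k\ge(N/k)^k$ for $1\le k\le N$.

**Lemma 11** *Let $N\ge n/3$. Let $O$ be uniform in $SO(N)$, and let $M$ be a summary of $O$. For $Y\in L^2(S^{N-1})$, put $I(Y)=\mathrm E\,\|\mathrm E[OY\mid M]\|^2$.*

*(a) If $Y\in\mathcal H_k$, then $I(Y)\le\mathrm e^2\sup_\phi\big(\mathrm E|\langle\phi,OY\rangle|^q\big)^{2/q}$, where $\phi$ ranges over unit vectors of $\mathcal H_k$.*

*(b) If $Y\in\mathcal H_k$, then $I(Y)\le p\|Y\|^2/D_k$. If also $k\le N-2$, then $I(Y)\le\mathrm e^2q^{4k}\|Y\|^2/D_k$.*

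*(c) If $Y$ has mean zero, then $I(Y)\lesssim(q/N)\|Y\|^2$.*

**Proof:** Let $Y\in\mathcal H_k$ and $p_j=\Pr[M=j]$. For $r\ge2$, let $B_r=\sup_\phi\|\langle\phi,OY\rangle\|_{L^r}$. Hölder's inequality gives $\|\mathrm E[OY\mid M=j]\|\le B_rp_j^{-1/r}$. Hence
$$I(Y)\le B_r^2\sum_jp_j^{1-2/r}\le B_r^2\,p^{2/r}.$$
Taking $r=q$ proves (a). Schur orthogonality gives $B_2^2=\|Y\|^2/D_k$, so taking $r=2$ proves the first part of (b).

Give $SO(N)$ the metric $\frac12\operatorname{tr}(A^\top B)$, whose Ricci curvature is $(N-2)/2$. By the theorems of Bakry and Émery [4] and Gross [10], the heat semigroup at time $t$ is a contraction from $L^2$ to $L^q$ when $\mathrm e^{(N-2)t}\ge q-1$. The function $O\mapsto\langle\phi,OY\rangle$ is an eigenfunction of the Laplacian with eigenvalue $-k(k+N-2)$. For $k\le N-2$ this gives
$$B_q\le(q-1)^{k(k+N-2)/(N-2)}B_2\le q^{2k}B_2,$$
which completes (b).

The quantity $I$ is additive over harmonic degrees, so it suffices to prove (c) for $Y\in\mathcal H_k$ with $k\ge1$. If $k=1$, then $OY$ is uniform on a sphere in an $N$-dimensional space, and $B_q^2\lesssim q\|Y\|^2/N$. For larger $k$, put $j_0=\lceil q\rceil$ and recall that $q^{18}\le N$. When $2\le k\le j_0$, we have $q^{4k}/D_k\le(2q^5/N)^k\lesssim1/N$. When $k>j_0$, we have $p/D_k\le(\mathrm ej_0/N)^{j_0}\lesssim1/N$. Part (b) covers both cases. ∎

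### A.2 Proof of Lemma 5

Write $\ker X=OV_0$, where $V_0$ is a fixed subspace of dimension $d-m$ and $O$ is uniform in $SO(d)$. Let $Y_k\in\mathcal H_k$ represent the functional that averages a harmonic over the unit sphere of $V_0$.

The marginal distribution of $u$ is uniform. Given $M=j$, it has the bounded density $\Pr[M=j\mid u]/\Pr[M=j]$, whose component in $\mathcal H_k$ is $\mathrm E[OY_k\mid M=j]$. By Parseval's identity,
$$\mathrm E_u\,\chi^2\big(M(\mathcal G_u)\,\|\,M(\mathcal G)\big)=\sum_{k\ge1}I(Y_k).\tag{2}$$

*The norms of the $Y_k$.* By the addition formula, $\|Y_k\|^2=D_kE_k$ with $E_k=\mathrm E\,P_k(\rho)$. Here $P_k$ is the Gegenbauer polynomial of $S^{d-1}$ normalized by $P_k(1)=1$, and $\rho$ is the inner product of two independent uniform unit vectors in $V_0$. For odd $k$ we have $E_k=0$. For even degrees,
$$P_{2j}(\rho)={}_2F_1\Big(-j,\ j+\tfrac d2-1;\ \tfrac{d-1}2;\ 1-\rho^2\Big),\qquad\mathrm E(1-\rho^2)^i=\frac{(\frac{d-m-1}2)_i}{(\frac{d-m}2)_i},$$
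where $(x)_i$ is the rising factorial. Taking the expectation term by term gives a balanced terminating ${}_3F_2$ series. The Pfaff–Saalschütz identity [2, Section 2.2] states that
$${}_3F_2(-j,a,b;\,c,1+a+b-c-j;\,1)=\frac{(c-a)_j(c-b)_j}{(c)_j(c-a-b)_j}.$$
With $a=j+\frac d2-1$, $b=\frac{d-m-1}2$ and $c=\frac{d-1}2$, it yields
$$E_{2j}=\frac{(\frac12)_j(\frac m2)_j}{(\frac{d-1}2)_j(\frac{d-m}2)_j}.$$
In particular, $E_2=m/((d-1)(d-m))\lesssim m/d^2$. Since $m\le d-m$,
$$E_{2j}\le E_2b_j,\qquad\text{where}\qquad b_j=\prod_{i=1}^{j-1}\frac{2i+1}{2i+d-1}\le(2j/d)^{j-1}.$$

*Degrees four and higher.* Let $j_0=\lceil q\rceil$. By Lemma 11(b),
$$\sum_{j=2}^{j_0}I(Y_{2j})\lesssim E_2\sum_{j=2}^{j_0}q^{8j}(2j_0/d)^{j-1}\lesssim E_2\,q^{17}/d\lesssim E_2.$$
The identity $(2j+d-3)b_j-(2j+d-1)b_{j+1}=(d-4)b_j$ telescopes to give $\sum_{j\ge j_0}b_j\le2b_{j_0}$. The other bound in Lemma 11(b) therefore gives
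$$\sum_{j>j_0}I(Y_{2j})\le2pE_2(2j_0/d)^{j_0-1}\lesssim E_2.$$

*Degree two.* A unit vector of $\mathcal H_2$ has the form $\phi(u)=u^\top Au$, where $A$ is symmetric and traceless and $\|A\|_F^2=d(d+2)/2\le d^2$. Let $\Pi$ be the projection onto the row space of $X$. Then
$$\langle\phi,OY_2\rangle=-\frac{\operatorname{tr}(A\Pi)}{d-m}.$$
Rotation invariance gives $\mathrm E[X^\top X\mid\Pi]=d\,\Pi$. The variable $\operatorname{tr}(AX^\top X)$ is a weighted sum of independent centered $\chi^2_1$ variables. Its weights have Euclidean norm $\sqrt m\|A\|_F$ and are each at most $\|A\|_F$ in absolute value. By Jensen's and Bernstein's inequalities,
$$\|\operatorname{tr}(A\Pi)\|_{L^q}\le d^{-1}\|\operatorname{tr}(AX^\top X)\|_{L^q}\lesssim\sqrt{mq}+q.$$
Lemma 11(a) now gives $I(Y_2)\lesssim(mq+q^2)/d^2$. Substituting these bounds in (2) proves the lemma. ∎

### A.3 Proof of Lemma 6

For fixed $U$ and $y$, and for $\tau\in(0,1)$, define
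$$G(\tau)=\zeta(U-\tau)\,\mathbb I\big(y(U-\tau)>0\big),\qquad F(\tau)=G(\tau)^4.$$
Under $\mathcal F_w$, the vector $x$ is standard Gaussian, and $(U,y)$ has conditional density $F(\Phi(w\cdot x))/(1-\nu)$. Below, $\int$ denotes integration over $U$ and summation over $y$.

The function $G$ is $O(1/\theta)$-Lipschitz, and $F$ has a Lipschitz derivative. Almost everywhere,
$$|F'|\lesssim G^3/\theta,\qquad|F''|\lesssim G^2/\theta^2.\tag{3}$$
The derivatives of $G$ and $F$ vanish when $\|U-\tau\|>\theta$.

*Part (a).* We have $\int((G^2)')^2\lesssim1/\theta$, and hence $\int(\sqrt{F(\tau)}-\sqrt{F(\tau')})^2\lesssim(\tau-\tau')^2/\theta$. Since $\mathrm E(\Phi(w\cdot x)-\Phi(w'\cdot x))^2\le|w-w'|^2$, the claim follows by subadditivity.

*Part (b).* Put $z=e\cdot x$, $\tau=\Phi(w\cdot x)$ and $\tau_e=\Phi(w\cdot x+\theta\eta z)$. The two distributions have different supports, so we first add the same small function
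$$F_0=d^{-2}\exp(-\|U-\tau\|/\theta)$$
to both $F(\tau)$ and $F(\tau_e)$, and renormalize. Call the resulting distributions $\tilde P$ and $\tilde Q_e$. They have the same normalizing constant, which does not depend on $x$ and is at least $1/2$. Since $\int F_0\lesssim\theta/d^2$, the change costs $O(\theta s/d^2)$ in total variation over $k$ examples, and so also in $H^2$.

Let $\sigma=(U,y,w\cdot x)$. Under $\tilde P$, the projection of $x$ onto $W$ is standard Gaussian and independent of $\sigma$. The likelihood ratio is
$$L(\sigma,z)=\frac{d\tilde Q_e}{d\tilde P}=1+\frac{F(\tau_e)-F(\tau)}{F(\tau)+F_0}.$$
Let $\xi=|\eta z|$. Taylor's theorem and (3) give
$$F(\tau_e)-F(\tau)=F'(\tau)\Phi'(w\cdot x)\theta\eta z+R,\qquad|R|\lesssim\xi^2(G(\tau)+\xi)^2\,\mathbb I\big(\|U-\tau\|\le\theta(1+\xi)\big).$$
It follows that
$$\int\frac{(F'(\tau)\theta\eta)^2}{F(\tau)+F_0}\lesssim\frac\theta d,\qquad\int\frac{R^2}{F(\tau)+F_0}\lesssim\theta(1+\xi)\big(\xi^4+d^2\xi^8\mathrm e^{\xi}\big).$$
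The second expression has expectation $O(\theta/d^2)$ over $z$. We can therefore write $L=1+A(\sigma)z+\hat R$, where under $\tilde P$ we have $\mathrm EA^2\lesssim\theta/d$ and $\mathrm E\hat R^2\lesssim\theta/d^2$.

Expand $L(\sigma,\cdot)$ in orthonormal Hermite polynomials, and let $\ell_j$ be the mean square, over $\sigma$, of the $j$th coefficient. Since $\mathrm EL=1$, the preceding bounds give
$$1\le\ell_0\le1+C\theta/d^2,\qquad\sum_j\ell_j\le1+C\theta/d.$$
For a sample $S\sim\tilde P^{\otimes k}$, let $Y_S(e)=\prod_iL(\sigma_i,e\cdot x_i)$, viewed as a function on the unit sphere of $W$. Then
$$\mathrm E[Y_S(e)Y_S(e')]=\Gamma(e\cdot e'),\qquad\Gamma(\rho)=\Big(\sum_j\ell_j\rho^j\Big)^k.$$
The series $\Gamma$ has nonnegative coefficients. As $\theta s\le d$, we have $\Gamma(0)-1\lesssim\theta s/d^2$ and $\Gamma(1)-1\lesssim\theta s/d$.

Let $\bar Y_S$ be the mean of $Y_S$ over the sphere, and let $N=\dim W$. For independent uniform $e$ and $e'$, every positive integer moment of $e\cdot e'$ is at most $1/N$. Thus
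$$\mathrm E(\bar Y_S-1)^2\le\Gamma(0)-1+\frac{\Gamma(1)-1}N\lesssim\frac{\theta s}{d^2},\qquad\mathrm E\|Y_S-\bar Y_S\|^2\le\Gamma(1)-1\lesssim\frac{\theta s}d.$$
Finally,
$$\mathrm E_e\,\chi^2\big(M(\tilde Q_e^{\otimes k})\,\|\,M(\tilde P^{\otimes k})\big)=\mathrm E\big\|\mathrm E[Y_S\mid M]-1\big\|^2\le\mathrm E(\bar Y_S-1)^2+\mathrm E\big\|\mathrm E[Y_S-\bar Y_S\mid M]\big\|^2.$$
Rotations of $W$ preserve $\tilde P$. We may therefore write $S=OS_0$, where $S_0\sim\tilde P^{\otimes k}$ and $O$ is an independent uniform rotation of $W$. Then $Y_S=OY_{S_0}$. Conditioning on $S_0$ as well as $M$ can only increase the last term above. Applying Lemma 11(c) for each $S_0$ bounds that term by $O(q/N)\cdot O(\theta s/d)$, as required. ∎

### A.4 Proof of Lemma 8

Let $\eta=\mathrm E_P\sum_iH^2(P_i,Q_i)$. We may assume that $0<\eta<1$. Let $i^*$ be the first round at which the partial sum of the $H^2(P_i,Q_i)$ exceeds $\sqrt\eta$. Whether $i^*=i$ is determined before the $i$th message is drawn. Let $\tilde Q$ use $Q_i$ in rounds $i<i^*$ and $P_i$ from then on.

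Along every transcript, the product of the one-step affinities $1-H^2(P_i,\tilde Q_i)$ is at least $1-\sqrt\eta$. The affinity $1-H^2(P,\tilde Q)$ is the average of this product under the process whose transitions are proportional to $(P_i\tilde Q_i)^{1/2}$. Hence $\mathrm{TV}(P,\tilde Q)\le\sqrt2\eta^{1/4}$.

By Markov's inequality, $P[i^*\le T]\le\sqrt\eta$. The processes $Q$ and $\tilde Q$ can be coupled to agree unless $i^*\le T$. Therefore $\mathrm{TV}(\tilde Q,Q)\le\tilde Q[i^*\le T]\le\sqrt\eta+\sqrt2\eta^{1/4}$. Adding the two bounds proves the lemma. ∎

### A.5 Proof of Lemma 10

*One example.* Let $u$ be a unit vector orthogonal to $r$, and let $a=u\cdot v$. For $x$ conditioned to lie in the band, define $\gamma(a)=\mathrm E[f(x)\operatorname{sign}(u\cdot x)]$. We claim that $\gamma$ is odd and nondecreasing, that $|\gamma(a)|\le|a|$, and that
$$\gamma'(a)\ge c\quad\text{if }|a|\le1/2\text{ and }\beta\le\Theta\le\pi-\beta.\tag{4}$$

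Up to scaling, $x=\tau r+z$, where $z$ is a uniform unit vector in $r^\perp$ and $\tau$ is symmetric and independent of $z$. Hence $\mathrm E[f(x)\mid z]=\bar f(v\cdot z)$, where $\bar f$ is odd and $\bar f(h)=\Pr[\,|\tau\cos\Theta|<h\sin\Theta\,]$ for $h>0$. Let $R$ be the length of the projection of $z$ onto a plane in $r^\perp$ containing $u$ and $v$. In polar coordinates on that plane,
$$\gamma(a)=\frac1\pi\,\mathrm E\int_{\arccos a-\pi/2}^{\arccos a+\pi/2}\bar f(R\cos\varphi)\,d\varphi,\qquad\gamma'(a)=\frac{2\,\mathrm E\bar f(R\sqrt{1-a^2})}{\pi\sqrt{1-a^2}}.$$
This shows that $\gamma$ is odd and nondecreasing, with $|\gamma(a)|\le(2/\pi)|\arcsin a|\le|a|$.

Before conditioning on the band, $\sqrt d\,\tau$ has Student's distribution with $d$ degrees of freedom, whose density is at least $c$ on $[-1,1]$. The band has probability $\beta$, so $\bar f(1/\sqrt d)\ge c$ whenever $\sin\Theta\ge\sin\beta$. Since $\Pr[R\ge2/\sqrt d]\ge c$, inequality (4) follows.

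*Conditioning.* Let $m$ be the number of examples in the band. Define the *score* of a representation to be the sum of label times prediction over these examples. The parent's score $Z_0$ is a sum of $m$ fair signs, independent of the examples given $m$. A mutant with score $Z$ is beneficial exactly when
$$Z\ge h:=Z_0+c_0\sqrt{\bar m\ln p}.$$
Call $(m,Z_0)$ *typical* if $\bar m/2\le m\le2\bar m$ and $|Z_0|\le3\sqrt{m\Lambda}$. This fails with probability at most $n^{-2}$. Until the last step of the proof, we condition on a typical pair.

Let $\psi(a)=\Pr[Z\ge h\mid u\cdot v=a]$, and let $\bar b=\mathrm E\psi(a)$ for uniform $u$. Given $u$, the score is a sum of $m$ independent signs with mean $\gamma(a)$, so $\psi$ is nondecreasing. We have $|h|\le5\sqrt{m\Lambda}\le m/8$. The standard lower bound on binomial tails therefore gives
$$\bar b\ge\psi(0)/2\ge c\exp(-Ch^2/m)\ge\mathrm e^{-C_1\Lambda}\tag{5}$$
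for an absolute constant $C_1$. Since $\Pr[|a|>a_0]\le2\mathrm e^{-da_0^2/2}$, we can choose $K$ to make this probability at most $\mathrm e^{-(2C_1+20)\Lambda}$. This proves (a).

*One mutant.* Symmetry of $a$ and monotonicity of $\psi$ give $0\le\mathrm E[\gamma\psi]\le\mathrm E[a\psi]$. Suppose now that $\beta\le\Theta\le\pi-\beta$ and $h\ge1$. The density of $a$ is proportional to $(1-a^2)^{(d-3)/2}$, so integration by parts gives
$$(d-1)\,\mathrm E[a\psi]=\mathrm E[(1-a^2)\psi'].$$
Differentiating the binomial probabilities gives
$$\psi'=\frac{\gamma'}{1-\gamma^2}\,\mathrm E\big[\mathbb I(Z\ge h)(Z-m\gamma)\mid a\big]\ge\gamma'\psi\max\{0,h-m\gamma\}.$$
By (4),
$$(d-1)\,\mathrm E[a\psi]\ge c\big(h\bar b-m\,\mathrm E[\gamma\psi]-2m\Pr[|a|>1/2]\big).$$
The last term in parentheses is at most $4m\mathrm e^{-d/8}\le\bar b/2$ in absolute value. Since $m\le n$ and $\mathrm E[\gamma\psi]\le\mathrm E[a\psi]$, we conclude that
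$$\mathrm E[a\psi]\gtrsim h\bar b/n.\tag{6}$$

*The shared sample.* We return to arbitrary $\Theta$ and an arbitrary typical pair. Let $b$ be the probability that a random mutant is beneficial, given the sample. Then $\mathrm Eb=\bar b$. We claim that
$$\operatorname{Var}b\lesssim\bar b^2\Lambda^2/n.\tag{7}$$
This variance is the average, over independent $u$ and $u'$, of the covariance of the events that $[r,u]$ and $[r,u']$ are beneficial. Write $a'=u'\cdot v$ and
$$u\cdot u'=aa'+\rho\sqrt{(1-a^2)(1-a'^2)}.$$
Here $\rho$ is a coordinate of a uniform point of $S^{d-2}$, independent of $a$ and $a'$. Put $\sigma=1/(4\Lambda)$. By (5) and the assumption $\Lambda\le n^{1/20}$, we may restrict to $|a|,|a'|\le a_0$ and $|\rho|\le\sigma/4$ at a cost of $O(\bar b^2/n)$.

On one example, the two mutants' contributions to their scores have correlation coefficient
$$\varrho=\frac{(2/\pi)\arcsin(u\cdot u')-\gamma(a)\gamma(a')}{\sqrt{(1-\gamma(a)^2)(1-\gamma(a')^2)}}.$$
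Under our restriction, $|\varrho|\le\sigma$. Since $\rho$ is symmetric and $\arcsin$ is odd, we also have $|\mathrm E_\rho\varrho|\lesssim a_0^2$ and $\mathrm E_\rho\varrho^2\lesssim1/n$.

Expand $\mathbb I(Z\ge h)$ in the orthonormal Fourier basis for $m$ signs of mean $\gamma(a)$. Let $\mathbf b_j(a)$ be the vector of coefficients of degree $j$. The covariance is
$$\sum_{j\ge1}\varrho^j\langle\mathbf b_j(a),\mathbf b_j(a')\rangle.$$
The general hypercontractivity theorem [17, Chapter 10] implies that $\|T_{\sqrt\sigma}\phi\|_2\le\|\phi\|_{1+1/\Lambda}$ when each sign takes each value with probability at least $1/4$, where $T$ is the noise operator. Thus
$$\sum_j\sigma^j|\mathbf b_j(a)|^2\le N(a)^2,\qquad N(a):=\psi(a)^{\Lambda/(\Lambda+1)}.$$
After averaging over $\rho$, the term $j=1$ is at most $C(a_0^2/\sigma)N(a)N(a')$. The remaining terms total at most $\sigma^{-2}\mathrm E_\rho[\varrho^2]N(a)N(a')$. Both coefficients are $O(\Lambda^2/n)$. By Jensen's inequality and (5), $\mathrm EN(a)\le\bar b^{\Lambda/(\Lambda+1)}\le\mathrm e^{C_1}\bar b$. This proves (7).

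*Selection.* Put $\omega(b)=(1-(1-b)^{p-1})/b$, with $\omega(0)=p-1$. Given the sample, a beneficial mutant exists with probability $b\,\omega(b)$. In that case the survivor is distributed as a random mutant conditioned to be beneficial. Since $\omega(b)$ is nonincreasing and $b\,\omega(b)$ is nondecreasing,
$$b\,|\omega(b)-\omega(\bar b)|\le\omega(\bar b)|b-\bar b|\le|b-\bar b|/\bar b.$$
By (7), the right side has expectation $O(\Lambda/\sqrt n)$.

Given the sample, the contribution of beneficial mutants to $\mathrm Ea^*$ is
$$\omega(b)\,\mathrm E_u\big[a\,\mathbb I(|a|\le a_0,\ Z\ge h)\big].$$
The second factor is at most $a_0b$ in absolute value. Replacing $\omega(b)$ by $\omega(\bar b)$ therefore changes the expectation by $O(a_0\Lambda/\sqrt n)$. Removing the truncation then changes it by at most $p\,\mathrm e^{-20\Lambda}$. A neutral mutant survives with probability at most $n^{-2}$. For every typical pair we obtain
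$$\Pr[J]\ge\bar b\,\omega(\bar b)-O(\Lambda/\sqrt n),\qquad\mathrm Ea^*=\omega(\bar b)\,\mathrm E[a\psi]+O(\Lambda^{3/2}/n).\tag{8}$$
The main term in the second formula is nonnegative. Its error term is $O(\alpha/\sqrt\Lambda)$, because $\bar m\ge\Lambda^4/10$.

Finally, we average over $(m,Z_0)$. Atypical pairs contribute $O(n^{-2})$. With probability at least $1/3$, the pair is typical and $0\le Z_0\le2\sqrt m$. For such pairs, $h\ge c_0\sqrt{\bar m\ln p}\ge1$ and $h^2/m\le8+4c_0^2\ln p$. If $c_0$ is a small enough constant, (5) gives $\bar b\gtrsim1/p$, and so $\bar b\,\omega(\bar b)\gtrsim1$. Part (b) now follows from (8), and part (c) follows from (6) and (8). ∎

### A.6 Proof of Theorem 9

*The effect of a rotation.* Let $\Theta(y)$ be the angle between $f$ and $r\cos y+u\sin y$, for $0\le y\le\delta$. Suppose that $a=u\cdot v$ satisfies $|a|\le a_0\le1/2$. If $0<\Theta(0)<\pi$, differentiating $\cos\Theta(y)$ gives
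$$\Theta'(0)=-a,\qquad\Theta''=(1-\Theta'^2)\cot\Theta.$$
If $\beta\le\Theta(0)\le\pi-\beta$, then $\Theta''\le2/\beta$, because $\delta\le\beta/2$. Hence
$$\Theta(\delta)-\Theta(0)\le-a\delta+\delta^2/\beta.\tag{9}$$
If $\Theta(0)>\pi-\beta$, we claim that
$$\Theta(\delta)-\Theta(0)\le-a\delta-\delta^2/(28\beta).\tag{10}$$
This is immediate when $\Theta(0)=\pi$, since the left side is $-\delta$. Otherwise $\cot\Theta\le-1/(3\beta)$ throughout, so $\Theta'$ is nonincreasing. If $\Theta'(\delta/2)\le-3/4$, then $\Theta'(\delta/2)\le-a-1/4$. If not, then $\Theta''\le-1/(7\beta)$ on $[0,\delta/2]$. In both cases $\Theta'(\delta/2)\le-a-\delta/(14\beta)$, and (10) follows.

For a generation that starts at $[r]$ with $\Theta\ge\beta$, let $\xi$ be $\mathbb I(J)$ times the right side of (9) or (10), whichever applies, with $a^*$ in place of $a$. Lemma 10 and the choice $\delta/\beta=c_1\alpha/2$ give, for large $n$,
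$$\mathrm E\xi\le-\kappa,\qquad\kappa:=\frac{c_1\delta^2}{56\beta}=\Theta\Big(\frac{\epsilon^2s_0\ln p}{n^2}\Big).$$
Also $|\xi|\le2a_0\delta$, because $\delta/\beta\le\alpha\le a_0$. We prove the theorem with $\Delta=\kappa/(16\pi)$ and $g=\lceil128/\kappa\rceil$.

*Leaving a trial representation.* The two members of the neighborhood of $[r,u]$ agree outside a set of probability at most $2\beta+\delta/\pi\le\epsilon/4$. By Markov's inequality, their empirical performances differ by less than $\epsilon$ with probability at least $1/2$. The algorithm therefore leaves $[r,u]$ with probability at least $1/4$ in each generation.

*A potential function.* Define the *anchor* of $[r]$ to be $r$, and the anchor of $[r,u]$ to be $r\cos\delta+u\sin\delta$. Leaving a trial representation does not change the anchor. Let $\Theta_i$ be the angle between $f_i$ and the anchor of $r_i$, and put
$$\Psi_i=\Theta_i+(\kappa/2)\,\mathbb I(r_i\text{ is a trial representation}).$$
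Define $X_i$ as follows.

- If $r_i$ is resting and $\Theta_i\ge\beta$, let $X_i=\xi+\kappa/2+\pi\Delta$.
- If $r_i$ is a trial representation, let $X_i=\pi\Delta-(\kappa/2)\,\mathbb I(r_{i+1}\ne r_i)$.
- Otherwise, let $X_i=-\kappa/16$.

Given the past, $X_i$ has mean at most $-\kappa/16$, and $|X_i|\lesssim a_0\delta$. Moreover, $\Psi_{i+1}-\Psi_i\le X_i$ whenever $\Theta_i\ge\beta$ and no mutant in that generation has $|u\cdot v|>a_0$.

Fix $\ell\ge g$. For each $1\le j\le g$, Azuma's inequality gives
$$\Pr\Big[\sum_{i=\ell-j}^{\ell-1}X_i>\beta-\frac{j\kappa}{32}\Big]\le\exp\Big(-\frac{c(\beta+j\kappa/32)^2}{ja_0^2\delta^2}\Big)\le\exp\Big(-\frac{c\beta\kappa}{8a_0^2\delta^2}\Big)\le\mathrm e^{-\Omega(n/\Lambda)}.$$
We have $g\lesssim n^2/\epsilon$, so $g\le\mathrm e^{3\Lambda}$. By a union bound and Lemma 10(a), with probability at least $1-\epsilon/2$ none of these $g$ events occurs, and no mutant in these generations has $|u\cdot v|>a_0$. Suppose this is the case.

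If $\Theta_i\ge\beta$ for all $\ell-g\le i\le\ell$, then $\Psi_\ell\le\pi+\kappa/2+\beta-4<0$, which is impossible. Consider the last $i$ in this range with $\Theta_i<\beta$. If $i<\ell$, the next generation increases the angle by at most $\delta+\pi\Delta$, and the later ones together increase $\Psi$ by at most $\beta$. In every case,
$$\Theta_\ell\le2\beta+\delta+\pi\Delta+\kappa/2\le3\beta.$$
The error of $r_\ell$ is therefore at most $(3\beta+\delta)/\pi+\beta\le\epsilon/2$, so $\mathtt{Perf}_{f_\ell}(r_\ell)\ge1-\epsilon$. ∎

### A.7 A Representation Class for All $\epsilon$

We use Feldman's backsliding device [9], as in [14, Section 5.6]. Take the union of the classes of Section 4.1 over all $\epsilon$. For each member $h$ and each $\lambda\in[0,1)$, add a representation $\lambda h$ that follows $h$ with probability $\lambda$ and tosses a fair coin otherwise.

Suppose the current representation is outside the class for the given $\epsilon$. Write it as $\lambda h$ with $\lambda\in[0,1]$, and use tolerance $\epsilon$ and equal weights. If $\lambda>0$, its only other neighbor is $\max\{0,\lambda-\epsilon/10\}h$. If $\lambda=0$, its other neighbors are $[e_1]$ and $[-e_1]$, one of which has nonnegative performance.

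In each case some other neighbor has a true performance change of at least $-\epsilon/10$. Its empirical change is at most $2$, so by Markov's inequality it exceeds $-\epsilon$ with probability at least $\epsilon/3$. The algorithm thus advances with probability $\Omega(\epsilon)$ in each generation, whatever the target does.

Except with probability $\epsilon/2$, it enters the correct class within $O(\epsilon^{-2})$ generations, and it never leaves that class. The analysis in Appendix A.6 fails with probability at most $\epsilon/2$. Theorem 9 therefore holds for this single representation class, with $g$ increased by $O(\epsilon^{-2})$. ∎
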